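# Beating One Half in Proportional Planning Under an Online Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Health posts are built over several years, each year's budget is learned only when it arrives, and districts must be treated proportionally throughout. Choo et al. modeled this task as submodular maximization over $h$ rounds and proved that a greedy algorithm is a $1/2$-approximation at every time step. We give a randomized polynomial-time algorithm that meets the same constraints with certainty and has expected ratio $\rho_h-\varepsilon$ at every time step, for every non-decreasing submodular objective. The number $\rho_h$ is given by an explicit recurrence and is at least $\frac12+\frac1{8h+2\ln h}$. It is the exact optimum among algorithms that make subexponentially many queries and do not evaluate elements of future rounds. Even with access to future elements, such algorithms cannot exceed $\frac12+\frac1{4h}+O(h^{-2})$. The best efficient ratio for the problem is therefore $\frac12+\Theta(1/h)$.

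## 1 Introduction

Ethiopia is upgrading its network of rural health posts a few at a time. A regional planner must commit to this year's sites without knowing next year's funding, while keeping the number of posts in each district close to a prescribed share. A site that looks best today may become redundant once later posts are built.

Choo et al. [CTG+25] abstracted this task as the problem MOPGP. Their main theorem (Theorem 10) shows that greedy selection within suitable district quotas obtains half of the optimum at every time step. Their Proposition 12 shows that greedy can do no better, even over two rounds. This leaves open whether another efficient algorithm can do better. The number of rounds turns out to decide the answer, and in practice it is small: their plans span five years, however many posts are built each year.

**Our contributions.** Define positive numbers $\tau_j$ and $\rho_j$ by

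$$
\tau_1=\frac1{e-2},\qquad \tau_j-\frac1{\tau_j}=\tau_{j-1}+2,\qquad \rho_j=\frac{\tau_j+1}{2\tau_j+1}. \tag{1}
$$

| Rounds $h$ | 1 | 2 | 3 | 4 | 5 | any $h$ |
|---|---|---|---|---|---|---|
| [CTG+25] | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | $1/2$ |
| $\rho_h$, rounded down | 0.632 | 0.560 | 0.539 | 0.529 | 0.523 | $\ge\frac12+\frac1{8h+2\ln h}$ |

1. In Sections 4.1 and 4.2, we obtain the ratio $\rho_h-\varepsilon$ in polynomial time. We place no restriction on the sizes of the budgets or on the number of districts.
2. In Section 4.3, we show that $\rho_h$ is optimal for every $h$ among efficient algorithms that evaluate only past and present elements. This class includes greedy and our algorithm.
3. We also show that no efficient algorithm of any kind exceeds $\frac12+\frac1{4h}+O(h^{-2})$. This determines the best possible advantage over $1/2$ up to a factor $2+o(1)$.

Our guarantee holds in expectation, whereas the greedy guarantee is deterministic. For $h\ge3$, every improvement on $1/2$ needs randomization (Proposition 6).

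## 2 Problem formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\mathbf 1_A$ for the indicator vector of $A$. A superscript $(i{:}t)$ denotes a union or sum over rounds $i,\dots,t$, which is empty if $i>t$.

An instance of MOPGP has a ground set partitioned both by rounds and by types:
$$V=V^{(1)}\uplus\dots\uplus V^{(h)}=T_1\uplus\dots\uplus T_r.$$
It also has target proportions $p_1,\dots,p_r$, a tie-breaking order $\sigma$ on the types, and a non-decreasing submodular function $f:2^V\to\mathbb R_{\ge0}$ given by a value oracle. In round $t$, a budget $b^{(t)}$ is revealed and the algorithm irrevocably chooses $S^{(t)}\subseteq V^{(t)}$ of size $b^{(t)}$. The budgets do not depend on the algorithm's random choices. In the application, an element is a site paired with a year, and its type is its district.

Proportionality is enforced after every round. The selection $S$ made so far must maximize the smallest satisfaction ratio $|S\cap T_q|/(p_q|S|)$. Subject to this, it must minimize the number of types attaining that ratio, with remaining ties resolved by $\sigma$. Choo et al. [CTG+25, Section 4.2 and Appendix D] reduce these requirements to the following quota form, which we take as the definition.

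**Definition 1 ($\sigma$-type feasible selection).** Build a sequence of types by repeatedly appending the type $q$ that minimizes (occurrences of $q$ so far)$/p_q$, breaking ties by $\sigma$. The *quota* $x_q^{(t)}$ is the number of occurrences of $q$ in positions $b^{(1:t-1)}+1,\dots,b^{(1:t)}$. A selection is *$\sigma$-type feasible* if $|S^{(t)}\cap T_q|=x_q^{(t)}$ for all $t$ and $q$.

As their algorithm also requires, each round has enough elements to meet its quotas. The case without proportional constraints is $r=1$. Let $\mathrm{OPT}_\sigma^{(t)}$ be a best $\sigma$-type feasible selection for rounds $1,\dots,t$. This is the benchmark of [CTG+25, Theorem 10].

An algorithm works *without lookahead* if in round $t$ it queries only subsets of $V^{(1:t)}$. Running times count oracle calls, real arithmetic and elementary sampling at unit cost.

## 3 Key concepts and related work

**Submodular functions.** Write $g(A,B)=f(A\cup B)-f(A)$. The function $f$ is non-decreasing and submodular exactly when $g(A,\{v\})$ is non-negative and non-increasing in $A$. For one round, the optimal polynomial-query ratio is $\rho_1=1-1/e$ [NW78, CCPV11].

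**Partition matroids and rounding.** The sets meeting one round's quotas are the bases of a partition matroid. We use randomized pipage rounding [CCPV11] in the following form. Given a point $z$ in the convex hull of the bases, it returns a random base $A$ in polynomial time, without consulting the objective. For every submodular $\psi$ we have $\mathbb E\psi(A)\ge\mathbb E\psi(Y)$, where $Y$ contains each $v$ independently with probability $z_v$.

**Online maximization and batching.** The greedy bound goes back to [FNW78]. For online submodular welfare with unboundedly many rounds, $1/2$ is optimal in polynomial time unless NP = RP [KPV13]. Our lower bounds follow that work in combining computational hardness with uncertainty about the future. Random arrival order allows ratios above $1/2$ [KMZ18, BFFG19], but the order in MOPGP is fixed. Feng and Niazadeh [FN22] determine the benefit of batching for fractional bipartite allocation. A follow-up to Choo et al. [TXG+26] uses language models to incorporate expert advice. We know of no earlier polynomial-time ratio above $1/2$ for general MOPGP with $h\ge2$.

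**Robustness to future additions.** Dütting et al. [DFL+25] introduced the problem of choosing $A$ under a cardinality constraint so that $f(A\cup R)$ is large for an unknown set $R$. They obtained the ratio $2/3$ with unlimited computation and $0.51$ in polynomial time.

The closest work to ours is by Fu, Zhang and Tao [FZT26], who proved that the polynomial-query threshold for that problem is $2-\sqrt2$. Three ingredients of our proofs appear in their work: gradients of the Poisson extension averaged over scales, a concavity argument involving oversized solutions, and a quadratic hard profile, which they trace to [HKMY22].

In their problem $R$ is received for free. In MOPGP the future must itself be selected online, and simply multiplying guarantees gives less than $1/2$. What is new here is a weighted guarantee that passes from round to round, together with matching multi-round instances. Putting $\tau_{j-1}=0$ in (1) recovers their constant.

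**Non-oblivious search and hidden sets.** Our single-step routine uses online gradient ascent [Zin03] with non-oblivious gradients [FW14, ZDC+22]. Its last-round weight $e^{s-1}$ comes from the latter two papers. Hiding a planted set from value queries is standard [Von13], and related layered constructions occur in communication lower bounds [FNSZ23].

## 4 Algorithmic contributions

Section 4.1 treats one round, Section 4.2 chains the rounds together, and Section 4.3 gives the lower bounds. The proofs are in the appendices.

### 4.1 Hedged single-step planning

Suppose $j$ rounds remain, including the current one, and the benchmark will choose $R$ in the later rounds. Inductively, those rounds will recover a $\rho_{j-1}$ fraction of the marginal value that $R$ still has. We therefore want the current choice to be good for a mixture of its value alone and its value together with $R$.

For a non-negative vector $z$, let $X(z)$ contain each element $v$ independently with probability $1-e^{-z_v}$. The algorithm measures marginal gains against $X(sz)$ at a random scale $s$. Set $\rho_0=0$, and for $s\ge0$ define

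$$
\mu_1(s)=e^{s-1}\mathbf 1[s\le1],\qquad
\mu_j(s)=\frac{\tau_{j-1}\mathbf 1[s\le 1]+\tau_j^{-1}\mathbf 1[s\le\tau_j-1]}{2\tau_{j-1}+1}\quad(j\ge2).
$$

Lemma 7 shows that $\mu_j/\rho_j$ is a probability density. Its second term occasionally samples sets up to about $2j$ times the budget. These sets are only queried and are never selected.

> **Algorithm 1: HedgedStep**
>
> **Input:** the selection $S$ so far, the current elements and quotas, an index $j\ge1$, and an accuracy $\gamma\in(0,1)$.
>
> 1. Let $W$ be the current elements whose type has positive quota. Let $n=|W|$, let $b$ be the budget, and let $M=\max_{v\in W}g(S,\{v\})$. If $b=0$ or $M=0$, set $M=0$ and return any set meeting the quotas.
> 2. Let $\mathcal P$ be the set of $z\in[0,1]^W$ whose sum over each type equals its quota. Choose any $z_1\in\mathcal P$. Set $I=\lceil 2bn/\gamma^2\rceil$ and $\eta=\gamma/(nM)$.
> 3. For $i=1,\dots,I$:
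>    - Draw $s$ with density $\mu_j/\rho_j$, and then draw $X\sim X(sz_i)$.
>    - Set $d_i(v)=g(S\cup X,\{v\})$ for all $v\in W$.
>    - Let $z_{i+1}$ be the Euclidean projection of $z_i+\eta d_i$ onto $\mathcal P$.
> 4. Choose $z$ uniformly from $z_1,\dots,z_I$ and return its randomized pipage rounding.

**Theorem 2.** *Algorithm 1 returns a set $A$ meeting the quotas. Fix any set $O$ of current elements meeting the quotas and any set $R$ of later elements, with $R=\emptyset$ if $j=1$. Then*
$$
\mathbb E\big[(1-\rho_{j-1})\,g(S,A)+\rho_{j-1}\,g(S,A\cup R)\big]\ \ge\ \rho_j\,g(S,O\cup R)-\gamma M .
$$

### 4.2 Multi-step planning with unknown budgets

> **Algorithm 2: HedgedPlanning**
>
> For $t=1,\dots,h$: compute the quotas $x_q^{(t)}$, and obtain $S^{(t)}$ from Algorithm 1 with $S=S^{(1:t-1)}$, $j=h-t+1$ and $\gamma=\varepsilon/h$.

**Theorem 3 (Main theorem).** *Fix any order $\sigma$ and any $\varepsilon\in(0,1)$. Algorithm 2 works without lookahead, runs in time polynomial in $|V|$, $r$, $h$ and $1/\varepsilon$, and makes $O\big(h^2\varepsilon^{-2}\sum_t b^{(t)}|V^{(t)}|^2\big)$ queries. Its output satisfies the following.*

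1. *With certainty, $S^{(t)}\subseteq V^{(t)}$ and $|S^{(t)}|=b^{(t)}$ for all $t\in[h]$.*
2. *With certainty, the selection is $\sigma$-type feasible.*
3. *For all $t\in[h]$,*
$$
\mathbb E f(S^{(1:t)})\ \ge\ (\rho_h-\varepsilon)\,f(\mathrm{OPT}_\sigma^{(t)}),
\qquad\text{where}\quad \rho_h\ge\frac12+\frac1{8h+2\ln h}.
$$

Taking $\varepsilon=1/(100h)$ beats $1/2$ in polynomial time even when $h$ is part of the input. The proof allows arbitrary quotas revealed online. It therefore also covers submodular welfare with items arriving in $h$ adversarial batches.

### 4.3 Tightness of the bounds

**Theorem 4.** *For every $h\ge1$ and $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. For every randomized algorithm without lookahead that makes at most $e^{cn}$ queries, some instance with $|V|=n$ and $r=1$ has*
$$\mathbb E f(S^{(1:h)})\le(\rho_h+\varepsilon)\,f(\mathrm{OPT}_\sigma^{(h)}).$$

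MOPGP also permits queries about future elements. The next bound allows them, so the budgets are the only online input.

**Theorem 5.** *There is an absolute constant $C_0$ such that, for every $h$, there is $c>0$ for which the following holds for infinitely many $n$. For every randomized algorithm that makes at most $e^{cn}$ queries on arbitrary subsets of $V$, some instance with $|V|=n$ and equal proportions has*
$$\mathbb E f(S^{(1:h)})\le\Big(\frac12+\frac1{4h}+\frac{C_0}{h^2}\Big)f(\mathrm{OPT}_\sigma^{(h)}).$$

**Proposition 6.** *For $h\ge3$, no deterministic algorithm has a ratio above $1/2$, whatever its running time.*

## 5 Conclusion

Hedging each round against later redundancy improves on greedy for every horizon, with no loss of proportionality. The ratio $\rho_h$ is the exact polynomial-query threshold without lookahead. With lookahead, the optimal advantage over $1/2$ lies between $(1-o(1))/(8h)$ and $(1+o(1))/(4h)$. We leave its leading constant open.

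## A Deferred proofs for Section 4.1

The recurrence (1) is chosen to make the following scalar inequality hold.

**Lemma 7.** *The weight $\mu_j$ has total mass $\rho_j$. Let $\varphi,K$ be continuously differentiable on $[0,\infty)$, with $\varphi(0)=0$, $\varphi\le K$, and $K$ concave. If $j=1$, assume $K=\varphi$. Then*
$$\int\mu_j(s)\big(K(s)+\varphi'(s)\big)\,ds\le(1-\rho_{j-1})\varphi(1)+\rho_{j-1}K(1).$$

*Proof.* For $j=1$, the mass is $1-1/e=\rho_1$, and the integrand on $[0,1]$ is the derivative of $e^{s-1}\varphi(s)$.

For $j\ge2$, put $\tau=\tau_j$ and $\kappa=\tau_{j-1}=\tau-2-1/\tau$. The mass is
$$\frac{\kappa+1-1/\tau}{2\kappa+1}=\frac{(\tau-2)(\tau+1)}{(\tau-2)(2\tau+1)}=\rho_j.$$
Integrating $\varphi'$ and using $\varphi(\tau-1)\le K(\tau-1)$ gives
$$
(2\kappa+1)\int\mu_j(K+\varphi')\le\kappa\varphi(1)+\Big[\kappa\int_0^1K+\frac1\tau\int_0^{\tau-1}K+\frac1\tau K(\tau-1)\Big].
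$$
The bracket integrates $K$ against a positive measure of mass $\kappa+1$. The first moment of this measure is
$$\frac\kappa2+\frac{(\tau-1)^2}{2\tau}+\frac{\tau-1}\tau=\frac{\kappa+\tau-1/\tau}2=\kappa+1.$$
By Jensen's inequality, the bracket is at most $(\kappa+1)K(1)$. Dividing by $2\kappa+1$ finishes the proof. ∎

**Proof of Theorem 2.** Feasibility follows from the rounding. Write $\psi(\cdot)=g(S,\cdot)$. If the algorithm stops in line 1, then $\psi(O\cup R)=\psi(R)$. The claim then follows from $\rho_j\le\rho_{j-1}$ when $j\ge2$, and from $R=\emptyset$ when $j=1$. Assume from now on that it does not stop there.

*Step 1: a bound at every fractional point.* Let $F_R(z)=\mathbb E\psi(X(z)\cup R)$ and $F=F_\emptyset$. Differentiation gives
$$\partial_vF_R(z)=\mathbb E\,g(S\cup R\cup X(z),\{v\}).$$
By submodularity, this is non-increasing in every coordinate of $z$. Hence, for $z\in\mathcal P$, the functions $\varphi(s)=F(sz)$ and $K(s)=F_R(sz)$ satisfy the hypotheses of Lemma 7.

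For every $s\ge0$, monotonicity and submodularity give
$$
\begin{aligned}
\psi(O\cup R)&\le\mathbb E\psi(X(sz)\cup R\cup O)\\
&\le K(s)+\langle\nabla F(sz),\mathbf 1_O\rangle\\
&=K(s)+\varphi'(s)+\langle\nabla F(sz),\mathbf 1_O-z\rangle .
\end{aligned}
$$
Set $w(z)=\rho_j^{-1}\int\mu_j(s)\nabla F(sz)\,ds$. Integrating against $\mu_j$ and applying Lemma 7 yields
$$
\rho_j\psi(O\cup R)\le(1-\rho_{j-1})F(z)+\rho_{j-1}F_R(z)+\rho_j\langle w(z),\mathbf 1_O-z\rangle. \tag{2}
$$

*Step 2: the last term is small on average.* We have $d_i\in[0,M]^W$, and projection does not increase the distance to $\mathbf 1_O\in\mathcal P$. Therefore
$$\|z_{i+1}-\mathbf 1_O\|^2\le\|z_i-\mathbf 1_O\|^2-2\eta\langle d_i,\mathbf 1_O-z_i\rangle+\eta^2nM^2.$$
Since $\|z_1-\mathbf 1_O\|^2\le2b$, summing over $i$ gives
$$\frac1I\sum_{i=1}^I\langle d_i,\mathbf 1_O-z_i\rangle\le\frac b{\eta I}+\frac{\eta nM^2}2\le\gamma M.$$
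Also $\mathbb E[d_i\mid z_i]=w(z_i)$. So the point $z$ chosen in line 4 satisfies $\mathbb E\langle w(z),\mathbf 1_O-z\rangle\le\gamma M$.

*Step 3: rounding.* Apply the rounding guarantee to $\psi(\cdot)$ and to $\psi(\cdot\cup R)$. Both are non-decreasing, and $z_v\ge1-e^{-z_v}$. Hence $\mathbb E[\psi(A)\mid z]\ge F(z)$ and $\mathbb E[\psi(A\cup R)\mid z]\ge F_R(z)$. Taking expectations in (2) and using $\rho_j\le1$ proves the theorem. ∎

## B Deferred proofs for Section 4.2

**Proof of Theorem 3.** Every round meets its quotas, which gives items 1 and 2. Round $t$ has $O(h^2\varepsilon^{-2}b^{(t)}|V^{(t)}|)$ iterations. Each makes $O(|V^{(t)}|)$ queries on subsets of $V^{(1:t)}$. The projection splits into one capped-simplex projection per type and takes polynomial time.

For item 3, fix $t$ and let $O=\mathrm{OPT}_\sigma^{(t)}$. For $0\le i\le t$, define
$$\Phi_i=f(S^{(1:i)})+\rho_{h-i}\,g(S^{(1:i)},O^{(i+1:t)}).$$
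Then $\Phi_0\ge\rho_hf(O)$ and $\Phi_t=f(S^{(1:t)})$.

Condition on the history before round $i\le t$. Put $S=S^{(1:i-1)}$, $R=O^{(i+1:t)}$ and $j=h-i+1$. Note that $R=\emptyset$ if $j=1$. We have
$$
\begin{aligned}
\Phi_i&=f(S)+(1-\rho_{j-1})\,g(S,S^{(i)})+\rho_{j-1}\,g(S,S^{(i)}\cup R),\\
\Phi_{i-1}&=f(S)+\rho_j\,g(S,O^{(i)}\cup R).
\end{aligned}
$$
Every $v\in W$ belongs to some feasible selection for rounds $1,\dots,t$. Thus $g(S,\{v\})\le f(\{v\})\le f(O)$, and so $M\le f(O)$. Theorem 2 now gives
$$\mathbb E\Phi_i\ge\mathbb E\Phi_{i-1}-\frac\varepsilon h f(O).$$
Summing over $i\le t$ proves the approximation guarantee.

Finally, (1) implies $\tau_j\ge2j-1$. Hence $1/\tau_j\le\frac12\ln\frac j{j-1}$ for $j\ge2$, and
$$\tau_h\le\tau_1+2(h-1)+\tfrac12\ln h.$$
Since $\tau_1<3/2$, we get $\rho_h-\frac12=\frac1{4\tau_h+2}\ge\frac1{8h+2\ln h}$. ∎

## C Deferred proofs for Section 4.3

Theorems 4 and 5 use the same construction, a tree of blocks in which each block may hide a planted set.

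Call $u$ a *loss function* if it is non-negative and non-increasing, and the drop caused by increasing one coordinate by a fixed amount is non-increasing in all coordinates. We use this term both for set functions and for functions of real variables. Sums and products of loss functions are loss functions. If a set function $u\le1$ is a loss function, then $1-u$ is non-negative, non-decreasing and submodular. Derivatives at breakpoints are taken from the right.

### C.1 One block

For $\ell\in\{1,3\}$ and $\tau\ge\ell$, define the *profile*
$$
U(s)=\frac1{\tau^2+\ell^2}\begin{cases}(\tau-s)^2+\ell^2,&0\le s\le\tau-\ell,\\ 2\ell^2e^{-(s-\tau+\ell)/\ell},&s\ge\tau-\ell.\end{cases}
$$
Put $D=-U'$ and $P=U-D$, and let $D_y=D+yD'$ for $y\in[0,1]$. Up to the common factor $2/(\tau^2+\ell^2)$, the triple $(U,D,-D')$ on the two pieces is
$$\Big(\frac{(\tau-s)^2+\ell^2}2,\ \tau-s,\ 1\Big)\qquad\text{and}\qquad e^{-(s-\tau+\ell)/\ell}\,(\ell^2,\ \ell,\ 1).$$
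The triples agree at the breakpoint, and they give the following facts.

- **(a)** $U(0)=1$, $U(s)\to0$ as $s\to\infty$, $U\ge\ell D$, and $D\ge-\ell D'\ge0$.
- **(b)** $D$ and $D+D'$ are non-negative, non-increasing and convex. The same then holds for $D_y$, which is a convex combination of them, and for $P$, since $P'=-(D+D')$.
- **(c)** If $y=0$ or $\ell=3$, then $-D_y'\le D_y$. Consequently $e^{-a}D_y(s-a)\le D_y(s)$ for $0\le a\le s$.

For (c) with $\ell=3$, the inequality on the first piece reads $1\le\tau-s-y$, which holds because $\tau-s\ge3$.

Fix an integer $k$ and $\delta\in(0,1)$. A *block* consists of a profile, a set $W$, disjoint groups $G_1,\dots,G_N\subseteq W$, a distinguished index $*\in[N]$, and a planted set $O\subseteq G_*$ of size $k$ or $0$. For $A\subseteq W$, put
$$
y=\Big(\frac{|A\cap O|}k-\delta\Big)_+,\qquad s=\frac{|A|}k-y,\qquad s_\omega=\frac{|A\cap G_\omega|}k-y\,\mathbf 1[\omega=*].
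$$
For $J\subseteq[N]$, define $u_J(A)$ as follows, writing $u_\omega$ for $u_{\{\omega\}}$:
$$
\begin{aligned}
u_\emptyset&=U(s)-yD(s),\\
u_*&=(1-y)\,e^{-s_*}D(s-s_*),\\
u_\omega&=e^{-s_\omega}D_y(s-s_\omega)&&(\omega\ne*),\\
u_J&=0&&(|J|\ge2).
\end{aligned}
$$

**Lemma 8.** *If $N=1$ or $\ell=3$, then $(A,J)\mapsto u_J(A)$ is a loss function on the subsets of $W\uplus[N]$, with values in $[0,1]$.*

*Proof.* Treat $s_0=s-\sum_{\omega\in[N]}s_\omega$, the quantities $s_1,\dots,s_N$, and $y$ as independent variables.

*Each $u_J$ is a loss function of $A$.* By (b), the functions $u_\emptyset=P(s)+(1-y)D(s)$ and $u_*$ are sums of products of loss functions of these variables. The map $(s,y)\mapsto D_y(s)$ is also a loss function: it is convex and non-increasing in $s$, linear and non-increasing in $y$, and has mixed derivative $D''\ge0$. So each $u_\omega$ is a loss function of these variables too.

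Adding an element outside $O$ increases one variable $s_i$. Increasing $|A\cap O|/k$ increases $s_*$ until the threshold $\delta$ is reached, and increases $y$ afterwards. In each formula, $\partial_{s_*}u_J=\partial_yu_J$ at $y=0$. The derivative in $|A\cap O|/k$ is therefore non-decreasing across the threshold, and $u_J$ is a loss function of $A$.

*Each $u_\emptyset-u_\omega$ is non-increasing in $A$.* We have $-\partial_{s_i}u_\emptyset=D_y(s)$ and $-\partial_yu_\emptyset=D(s)$. For every $\omega\in[N]$, fact (c) gives
$$-\partial_{s_i}u_\omega\le u_\omega\le D_y(s),\qquad -\partial_yu_\omega\le e^{-s_\omega}D(s-s_\omega)\le D(s).$$
For $\omega=*$, the first chain uses $u_*\le(1-y)D(s)\le D_y(s)$.

*The conditions in $J$ hold.* If $N=1$, we need only $u_*\le(1-y)D(s)\le u_\emptyset$. If $\ell=3$, then for all $\omega,\omega'$,
$$u_\omega+u_{\omega'}\le2D(s)\le U(s)-D(s)\le u_\emptyset.$$
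The drop from adding a new index $\omega$ to $J$ equals $u_\emptyset-u_\omega$ if $J=\emptyset$, equals $u_{\omega'}$ if $J=\{\omega'\}$, and is zero otherwise. It is therefore non-negative and non-increasing in both $J$ and $A$. Monotonicity of this drop in $A$ is equivalent to monotonicity in $J$ of the drop from adding an element of $W$. Finally, $u_\emptyset(\emptyset)=1$. ∎

### C.2 A tree of blocks

Take a complete $N$-ary tree with $H$ levels, with a block on a separate set $W_\nu$ at each node $\nu$. Leaves have height $1$, a single group, and the profile $\ell=\tau=1$, that is, $U(s)=e^{-s}$. Internal nodes have one group for each child and satisfy the hypothesis of Lemma 8. Nodes of the same height share a profile.

From the leaves upward, define
$$L_\nu(S)=\max\{\delta,\ \mathbb E_J\,u_J(S\cap W_\nu)\},\qquad f=1-L_{\rm root}.$$
At a leaf, $J=\emptyset$. At an internal node, $J$ contains each $\omega$ independently with probability $1-L_{\nu\omega}(S)$, where $\nu\omega$ is the $\omega$-th child. Note that $L_\nu(S)=1$ if $S$ misses the subtree of $\nu$.

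**Lemma 9.** *The function $f$ is non-decreasing and submodular, with values in $[0,1]$.*

*Proof.* We show by induction that $L_\nu$ is a loss function. As $S$ grows, $A=S\cap W_\nu$ grows and $J$ grows stochastically. Adding $v\in W_\nu$ lowers $\mathbb E_Ju_J$ by $\mathbb E_J[u_J(A)-u_J(A\cup\{v\})]$. Adding $v$ in the subtree of child $\omega$ lowers it by
$$\big(L_{\nu\omega}(S)-L_{\nu\omega}(S\cup\{v\})\big)\cdot\mathbb E_J\big[u_{J\setminus\{\omega\}}(A)-u_{J\cup\{\omega\}}(A)\big].$$
By Lemma 8 and induction, both drops are non-negative and non-increasing in $S$. For any loss function $u$, the drop of $\max\{\delta,u\}$ is the minimum of the drop of $u$ and $(u-\delta)_+$. Taking the maximum with $\delta$ therefore preserves the property. ∎

The *distinguished path* starts at the root and always moves to child $*$. Blocks on this path have planted sets of size $k$, and all other planted sets are empty. Define
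$$\lambda_1=1/e,\qquad \lambda_j=D(1)+P(1)\lambda_{j-1},$$
using the profile at height $j$. If that profile has $\tau\ge\ell+1$, this reads
$$
\lambda_j=\frac{2(\tau-1)+\big((\tau-2)^2+\ell^2-1\big)\lambda_{j-1}}{\tau^2+\ell^2}. \tag{3}
$$

**Lemma 10.** *The union of the planted sets has value at least $1-H\delta$. Suppose $S$ meets only blocks on the distinguished path, and in each it has at most $k$ elements, of which at most $\delta k$ lie in $G_*$. Then $f(S)\le1-\lambda_H+H\delta$.*

*Proof.* In both cases, children off the path have loss $1$. At an internal path node, write $L'$ for the loss of child $*$. Then $\mathbb E_Ju_J=(1-L')u_*+L'u_\emptyset$.

For the planted sets, $y=1-\delta$. The leaf has loss $\delta$, and $u_*\le\delta$ at each internal node. The loss thus grows by at most $\delta$ per level.

For $S$, we have $y=0$, $s\le1$ and $s_*\le\delta$. The leaf has loss at least $1/e$. At an internal node, $u_\emptyset\ge U(1)$ and $u_*\ge e^{-\delta}D(1)\ge D(1)-\delta$. Its loss is therefore at least $D(1)+P(1)L'-\delta$. Since $0\le P(1)\le1$, induction completes the proof. ∎

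It remains to hide the planted sets. Choose $\Lambda\ge2$ with $U(\Lambda-1)\le\delta$ for all profiles in use, and let $C=\lceil2\Lambda/\delta\rceil$. Neither depends on $k$. A *pool* consists of $k$ columns of $C$ elements each. Each planted set will be drawn from a pool by choosing one uniform element from each column, independently.

If $|Q\cap W_\nu|\ge\Lambda k$, then $s\ge\Lambda-1$ and $u_J\le U(s)\le\delta$. In that case $L_\nu(Q)=\delta$, whatever the planted sets are. If $|Q\cap O_\nu|\le\delta k$, then $y=0$. Call $Q$ *revealing* for $\nu$ if neither condition holds.

For a fixed $Q$ with $|Q\cap W_\nu|<\Lambda k$, the count $|Q\cap O_\nu|$ is a sum of $k$ independent indicators and has mean at most $\delta k/2$. Hoeffding's inequality therefore gives, for every fixed $Q$,
$$\Pr[Q\text{ is revealing for }\nu]\le e^{-\delta^2k/2}. \tag{4}$$

In both proofs below, $n$ is a multiple of $k$ by a factor depending only on $h$ and $\delta$. It thus suffices to consider algorithms with at most $B=e^{\delta^2k/4}$ queries and to let $k\to\infty$. We bound the expected value over a random instance. Some fixed instance then satisfies the same bound.

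### C.3 Algorithms without lookahead

**Proof of Theorem 4.** Take $H=h$ and $N=1$, with $\ell=1$ and $\tau=\tau_j$ at height $j\ge2$. Each block is one pool, and its only group is its planted set. Let $V^{(t)}$ be the block at height $h-t+1$. Set $r=1$ and make every budget $k$.

We claim that $\lambda_j=\tau_j/(2\tau_j+1)=1-\rho_j$. This holds for $j=1$. For $j\ge2$, induction and (1) give
$$\lambda_{j-1}=\frac{\tau^2-2\tau-1}{(2\tau+1)(\tau-2)},\qquad \tau=\tau_j.$$
Substituting into (3),
$$\lambda_j=\frac{2(\tau-1)(2\tau+1)+(\tau-2)(\tau^2-2\tau-1)}{(\tau^2+1)(2\tau+1)}=\frac\tau{2\tau+1}.$$

Consider round $t$ and its node $\nu$. Condition on the algorithm's coins and on all planted sets other than $O_\nu$. Queries in earlier rounds miss the subtree of $\nu$, so their answers do not depend on $O_\nu$. A query $Q$ in round $t$ misses all descendants of $\nu$. If it is not revealing for $\nu$, then
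$$L_\nu(Q)=\max\{\delta,\ U(|Q\cap W_\nu|/k)\},$$
and its answer is the same as it would be with $O_\nu=\emptyset$.

Run the algorithm through round $t$ with $O_\nu=\emptyset$. Its queries and its choice $S^{(t)}$ are then independent of the true $O_\nu$. By (4), except with probability $(B+1)e^{-\delta^2k/2}=o(1)$, none of these sets is revealing for $\nu$. In that event the true run is identical and $|S^{(t)}\cap O_\nu|\le\delta k$.

A union bound over the rounds and Lemma 10 give $\mathbb Ef(S^{(1:h)})\le\rho_h+h\delta+o(1)$. The planted sets are feasible, so the optimum is at least $1-h\delta$. Choose $\delta$ small enough in terms of $\varepsilon/h$. ∎

### C.4 Arbitrary algorithms

**Proof of Theorem 5.** We may assume that $h$ exceeds an absolute constant, since the other cases are absorbed into $C_0$. Take $H=\lceil h/2\rceil$, $\delta=h^{-3}$ and $N=\lceil\delta^{-2}\rceil$.

Each internal block has $\ell=3$ and consists of $N$ pools, which are its groups. Its index $*$ is uniform and independent of the other indices. If the block is on the distinguished path, its planted set is drawn from the pool $G_*$. Each leaf is one pool, with its planted set as its only group. The parameters $\tau$ are fixed in Step 3.

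*Step 1: the budgets steer along the path.* Number the $m$ nodes $0,\dots,m-1$, with the root numbered $0$. Take $r=mk$ types with equal proportions and the natural order $\sigma$. The sequence of Definition 1 then cycles through $1,\dots,r$.

At node number $a$, give column $i$ of every pool the type $ak+i$. Put the blocks on level $i$ in $V^{(2i-1)}$, counting the root as level $1$. Add to every round one dummy element of each type, which $f$ ignores.

Round $2i-1$ has budget $k$. For $i<H$, let $a$ be the number of the path node on level $i+1$. Round $2i$ has the budget in $\{0,\dots,r-1\}$ that makes the cumulative budget congruent to $ak$ modulo $r$. If $h$ is even, the last budget is $0$.

All quotas are at most one, so they can be met. In round $2i-1$, the types with quota one are exactly those of the path node on level $i$. Hence a feasible selection meets only path blocks, in at most $k$ elements each. The planted sets, completed with dummies, form a feasible selection.

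*Step 2: the path and the planted sets stay hidden.* Let $f^0$ be the function with all planted sets empty. It does not depend on the path, because $u_*$ and $u_\omega$ have the same form when $y=0$, and leaves use only $u_\emptyset$. By induction up the tree, $f(Q)=f^0(Q)$ whenever $Q$ is revealing for no path node.

Run the algorithm on $f^0$ with the budgets above. Its choice in round $2i-1$ is independent of the index $*$ of that round's node, since this index first affects the budget in round $2i$. By Markov's inequality, at each internal path node the choice has more than $\delta k$ elements in $G_*$ with probability at most $1/(N\delta)\le\delta$.

Given the path and the coins, this run is independent of the planted sets. By (4), except with probability $H(B+1)e^{-\delta^2k/2}=o(1)$, neither a query nor the final selection is revealing for any path node. In that event the run on $f$ is identical, and the leaf also satisfies the hypothesis of Lemma 10. Therefore
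$$
\mathbb Ef(S^{(1:h)})\le1-\lambda_H+2H\delta+o(1),\qquad f(\mathrm{OPT}_\sigma^{(h)})\ge1-H\delta. \tag{5}
$$

*Step 3: choosing the profiles.* Put $a_j=\frac12-\lambda_j$. For $\ell=3$ and $\tau\ge4$, equation (3) becomes
$$a_j=\frac{\frac12+\big((\tau-2)^2+8\big)a_{j-1}}{\tau^2+9}.$$
With $\tau=9$, this map is a contraction with fixed point $1/66$. Use it up to an absolute constant height $j_0$ at which $a_{j_0}\le1/64$.

Thereafter, suppose $a_{j-1}\le1/(8i)$ with $i\ge8$, and take $\tau=2i+2$. Then
$$a_j\le\frac{i^2+i+2}{2i\big(4(i+1)^2+9\big)}\le\frac1{8(i+1)},$$
where the last inequality is equivalent to $8(i+1)\le9i$. It follows that
$$a_H\le\frac1{8(H-j_0+8)}=\frac1{4h}+O(h^{-2}).$$
Since $H\delta\le h^{-2}$, the theorem follows from (5) for all sufficiently large $k$. ∎

### C.5 Deterministic algorithms

**Proof of Proposition 6.** Use three types with equal proportions and the natural order, and put a dummy of each type in every round. Round 1 also contains $v$ and $w$, both of type 1. Round 3 also contains $v'$ of type 2 and $w'$ of type 3. Let $f(S)$ count how many of the pairs $\{v,v'\}$ and $\{w,w'\}$ meet $S$.

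Set $b^{(1)}=b^{(3)}=1$, and let all later budgets be $0$. If the algorithm chooses $w$ in round 1, set $b^{(2)}=1$, which forces type 3 in round 3. Otherwise set $b^{(2)}=0$, which forces type 2 in round 3. Since the algorithm is deterministic, these budgets can be fixed in advance. In either case it obtains at most $1$, while the optimum is $2$. ∎
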